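# A Short Proof of Linear Convergence for the Bregman Gradient Method under Gradient Domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Bolte, Chen, Teboulle and Wang proved that the function values of the Bregman gradient method converge linearly on nonconvex problems under three hypotheses: a Lipschitz-like convexity condition with constant $L$, a gradient domination inequality, and a lower control condition comparing steps of different sizes. Their theorem covers all stepsizes with $0<\lambda L<1+\alpha(h)$, where $\alpha(h)$ is the symmetry coefficient of the kernel. In this note we prove it, with the same rate and stepsize range, from one observation: each iterate minimizes an explicit convex function built from its successor. No descent lemma and no two-point or three-point identity is invoked. As a separate complement, we show that the lower control condition is redundant when $\alpha(h)>0$.

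**Keywords:** Bregman gradient method, nonconvex minimization, relative smoothness, gradient domination, symmetry coefficient, linear convergence.

**Mathematics Subject Classification:** Primary 65K05, 90C26; Secondary 90C30.

## 1 Introduction

Linear convergence of gradient descent does not depend on convexity. Polyak [12] showed that it is enough for the objective $f$ to have a Lipschitz gradient and to satisfy

$$\exists\, c>0:\quad \|\nabla f(x)\|^2\ge c\,\big(f(x)-\inf f\big)\quad\forall x\in\mathbb R^n, \tag{1.1}$$

an inequality of Łojasiewicz type [10]. The first hypothesis makes each step decrease $f$ by a multiple of $\|\nabla f(x)\|^2$, and the second turns this decrease into a fixed fraction of the optimality gap.

Both hypotheses have non-Euclidean counterparts. In [2], Lipschitz continuity of $\nabla f$ was replaced by convexity of $Lh-f$ for a kernel $h$. Bauschke, Bolte, Chen, Teboulle and Wang then formulated Bregman versions of (1.1) and obtained a global linear rate [1, Theorem 4.3]. The work in their proof lies in the one-step decrease. Following [14], they write the new iterate as the minimizer of a model, apply the three-point lemma of [6], and add the descent lemma of [2]. This gives an inequality with a free comparison point, which they then specialize.

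The shortest earlier route to that decrease known to us is in Benning, Betcke, Ehrhardt and Schönlieb [3, proof of Lemma 1]. They pair the update equation with the displacement, rewrite the result through the two-point identity for the symmetrized Bregman distance, and substitute it into the descent lemma. More recently, Elshiaty and Petra [7, Lemma 2.5] proved a variant of the linear rate for stepsizes $\lambda\le 1/L$, quoting the decrease from the literature. Oikonomidis, Laude and Patrinos [11, Section 6.3] obtained linear rates for the step $1/L$ within a theory of generalized convexity. These arguments suggest the following question:

*Can the rate be read directly from the convexity of $Lh-f$, on the whole stepsize range, without any calculus of Bregman distances?*

It can, if the update equation is read as an optimality condition for the *old* iterate. For $\lambda=1/L$ this reading is known: $x_k$ minimizes $LD_h(\cdot,x_{k+1})-f$. This is the viewpoint of Léger and Aubin-Frankowski [9] and of [11, Proposition 2.5 and Section 4.1]. What we add is a correction term, a multiple of $D_h(\cdot,x_k)$. With it, comparing two values of one convex function gives the constant of [1] for every admissible stepsize, including those beyond $1/L$.

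Sections 2 and 3 fix the setting and the hypotheses. The entire proof consists of Lemma 4.1 and Theorem 4.2. The rest of Section 4 contains complements on which that proof does not depend.

**Notation.** We follow [13]. In particular, $h^*$ is the conjugate of $h$. We write $\mathcal Q:=\frac12\|\cdot\|^2$.

## 2 Preliminaries, Problem and Method

### 2.1 Kernels and Bregman Distances

**Definition 2.1 (Legendre function)** A proper lsc convex function $h:\mathbb R^n\to\,]-\infty,+\infty]$ is *Legendre* if it is differentiable and strictly convex on $U:=\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h\|\to\infty$ along every sequence in $U$ that converges to a boundary point of $U$.

**Fact 2.2** [13, Theorem 26.5] *If $h$ is Legendre, then so is $h^*$, and $\nabla h$ is a bijection from $U$ onto $U^*:=\operatorname{int}\operatorname{dom}h^*$ with inverse $\nabla h^*$.*

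The *Bregman distance* [4] of a Legendre function $h$ is

$$D_h(u,z):=h(u)-h(z)-\langle\nabla h(z),u-z\rangle\qquad(u,z\in U).$$

Thus $D_h(\cdot,z)$ is $h$ plus an affine function, and its gradient is $\nabla h-\nabla h(z)$. It vanishes at $z$ and is positive elsewhere.

**Definition 2.3 (symmetry coefficient)** (see [2]) The number $\alpha=\alpha(h)\in[0,1]$ is the largest constant such that

$$D_h(x,y)\ge\alpha\,D_h(y,x)\quad\forall x,y\in U. \tag{2.1}$$

### 2.2 The Problem, the Method and the Standing Assumption

The problem is

$$(\mathcal P)\qquad \nu:=\inf\{f(x):x\in\overline{\operatorname{dom}h}\}.$$

The following assumption, which is part of the blanket assumptions of [1], is in force throughout.

**Assumption A** The kernel $h$ is Legendre, the function $f:\mathbb R^n\to\,]-\infty,+\infty]$ is finite and differentiable on $U$, and $\nu>-\infty$.

For $x\in U$ and $t>0$, the step of size $t$ from $x$ is $x_t^+:=\nabla h^*(\nabla h(x)-t\nabla f(x))$. It exists when the argument of $\nabla h^*$ lies in $U^*$. It is then the point of $U$ satisfying

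$$\nabla h(x_t^+)=\nabla h(x)-t\nabla f(x). \tag{2.2}$$

**Bregman gradient method (BG).** Given $x_0\in U$ and $\lambda>0$, set $x_{k+1}:=(x_k)^+_\lambda$ for $k\ge0$.

## 3 The Three Conditions

We recall the hypotheses of [1, Theorem 4.3].

**Definition 3.1 (Lipschitz-like convexity)** The pair $(f,h)$ satisfies (LC) with constant $L>0$ if

$$Lh-f\ \text{ is convex on } U. \tag{LC}$$

**Definition 3.2 (gradient domination)** The pair $(f,h)$ satisfies (GD1) with constant $\tau>0$ if

$$D_h(x_1^+,x)\ge\tau\,\big(f(x)-\nu\big)\quad\forall x\in U. \tag{GD1}$$

**Definition 3.3 (lower control)** The pair $(f,h)$ satisfies (C) at the stepsize $\lambda$, with constant $\theta(\lambda)>0$, if

$$D_h(x_\lambda^+,x)\ge\theta(\lambda)\,D_h(x_1^+,x)\quad\forall x\in U. \tag{C}$$

Condition (C) is Assumption C of [1], required only at the stepsize in use. Here, as there, (GD1) and (C) presuppose that the steps appearing in them exist. In particular, BG is well defined under (C). For the stepsizes we consider, the existence of $x_\lambda^+$ also follows from (LC); see Proposition 4.4(i).

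## 4 Linear Convergence of the Bregman Gradient Method

We begin with the observation announced in the introduction.

**Lemma 4.1 (the old iterate is a minimizer)** *Assume (LC). Let $\lambda>0$, and let $x,y\in U$ satisfy $\nabla h(y)=\nabla h(x)-\lambda\nabla f(x)$. Then $x$ minimizes*

$$\Psi(u):=D_h(u,y)+(\lambda L-1)\,D_h(u,x)-\lambda f(u)$$

*over $U$. In particular,*

$$\lambda\big(f(x)-f(y)\big)\ \ge\ D_h(x,y)+(1-\lambda L)\,D_h(y,x). \tag{4.1}$$

*Proof.* The function $\Psi$ is $\lambda(Lh-f)$ plus an affine function, so it is convex. Since

$$\nabla\Psi(x)=\nabla h(x)-\nabla h(y)-\lambda\nabla f(x)=0,$$

the point $x$ minimizes it. The inequality $\Psi(x)\le\Psi(y)$ is (4.1). ■

The main theorem of [1] now follows by Polyak's contraction argument, as it does there.

**Theorem 4.2** *Assume (LC) with constant $L$ and (GD1) with constant $\tau$. Let $0<\lambda L<1+\alpha$, assume (C) at $\lambda$, and put*

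$$r:=\Big(\frac{1+\alpha}{\lambda}-L\Big)\,\theta(\lambda)\,\tau>0.$$

*Then, from any $x_0\in U$, the iterates of BG satisfy*

$$f(x_k)-\nu\le(1-r)^k\big(f(x_0)-\nu\big)\quad\forall k\ge1. \tag{4.2}$$

*Moreover $r\le1$, except possibly in the trivial case where $f\equiv\nu$ on $U$.*

*Proof.* Let $x\in U$. By (4.1) and (2.1), and then by (C) and (GD1),

$$f(x)-f(x_\lambda^+)\ \ge\ \Big(\frac{1+\alpha}{\lambda}-L\Big)D_h(x_\lambda^+,x)\ \ge\ r\,\big(f(x)-\nu\big).$$

Hence $0\le f(x_\lambda^+)-\nu\le(1-r)\big(f(x)-\nu\big)$. If $f(x)>\nu$ for some $x\in U$, this forces $r\le1$, and (4.2) follows by induction. Otherwise both sides of (4.2) are zero. ■

**Remark 4.3** (a) The bound $r\le1$ is stated in [1] without the trivial exception, but the exception is needed. For $f=0$ and $h=\mathcal Q$, all hypotheses hold with $L=\lambda=\theta(1)=1$ and $\tau=2$, which gives $r=2$. The rate (4.2) holds in all cases.

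(b) The function $\Psi$ arises as follows. The update equation says that $x$ is a critical point of $D_h(\cdot,y)-\lambda f$. Adding a multiple of $D_h(\cdot,x)$ changes neither the value nor the gradient at $x$, so we add the smallest multiple for which (LC) guarantees convexity. This sharpens the estimate when $\lambda L<1$ and restores convexity when $\lambda L>1$.

(c) Inequality (4.1) is not new. It is the case $u=x$ of [1, Lemma 4.1], and it appears in [3]. The slack $\Psi(y)-\Psi(x)$ is $\lambda$ times the slack in the descent lemma, so all three derivations discard the same quantity. The simplification is in the derivation, and it is modest compared with the already short argument of [3]. Both earlier proofs produce the term $\langle\nabla f(x),y-x\rangle$ from the descent lemma and need a Bregman identity to eliminate it. Here that term never appears, and the only fact used is that a critical point of a convex function is a minimizer.

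Condition (C) is described as hard to verify in [1, Remark 3.11] and [7, Remark 2.4]. We finish by removing it when $\alpha>0$. This requires showing that the step $x_\lambda^+$ exists, and then comparing it with $x_1^+$. The comparison uses a differential inequality of a kind familiar from work on the engulfing property of convex functions; see [8, 5].

**Proposition 4.4** *Let $x\in U$ and $\lambda>0$.*

(i) (existence of the step) *If (LC) holds and $\lambda L<1+\alpha$, then $x_\lambda^+$ exists.*

(ii) (lower control) *If $\alpha>0$ and both $x_1^+$ and $x_\lambda^+$ exist, then*

$$D_h(x_\lambda^+,x)\ge\alpha^2m(\lambda)\,D_h(x_1^+,x),\qquad m(\lambda):=\min\{\lambda^{1+\alpha},\lambda^{1+1/\alpha}\}.$$

*Proof.* Put $p_t:=\nabla h(x)-t\nabla f(x)$. The set $U^*$ is open and convex and contains $p_0$. Hence $\{t\ge0:p_t\in U^*\}=[0,T[$ for some $T\in\,]0,+\infty]$.

(i) Suppose that $T\le\lambda$. For $0<t<T$, Lemma 4.1 with stepsize $t$ and (2.1) give

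$$(1+\alpha-\lambda L)\,D_h(x_t^+,x)\le(1+\alpha-tL)\,D_h(x_t^+,x)\le\lambda\big(f(x)-\nu\big).$$

Choose a closed ball in $U$ with center $x$ and radius $\varepsilon>0$, and let $\delta>0$ be the minimum of $D_h(\cdot,x)$ on its boundary. By convexity, $D_h(u,x)\ge\delta\|u-x\|/\varepsilon$ for all $u\in U$ outside this ball. Therefore $x_t^+=\nabla h^*(p_t)$ stays bounded as $t\uparrow T$. But $p_T$ is a boundary point of $U^*$ and $h^*$ is Legendre, a contradiction.

(ii) If $\nabla f(x)=0$, both sides vanish. Otherwise, the functions $a(t):=D_h(x_t^+,x)$ and $b(t):=D_h(x,x_t^+)$ are positive on $]0,T[$. Since $h^*(p_t)=\langle p_t,x_t^+\rangle-h(x_t^+)$, we have

$$b(t)=h(x)+h^*(p_t)-\langle p_t,x\rangle.$$

Differentiating and using (2.2), we obtain

$$t\,b'(t)=t\langle\nabla f(x),x-x_t^+\rangle=\langle\nabla h(x)-\nabla h(x_t^+),x-x_t^+\rangle=a(t)+b(t).$$

By (2.1), $\alpha b\le a\le b/\alpha$, and so

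$$\frac{1+\alpha}{t}\le(\ln b)'(t)\le\frac{1+1/\alpha}{t}.$$

Integrate the left inequality over $[1,\lambda]$ if $\lambda\ge1$, and the right one over $[\lambda,1]$ if $\lambda<1$. In both cases $b(\lambda)\ge m(\lambda)\,b(1)$. Consequently,

$$a(\lambda)\ge\alpha\,b(\lambda)\ge\alpha\,m(\lambda)\,b(1)\ge\alpha^2m(\lambda)\,a(1),$$

as claimed. ■

**Corollary 4.5** *Assume (LC), (GD1) and $\alpha>0$. Then, for every $\lambda$ with $0<\lambda L<1+\alpha$, BG is well defined and satisfies (4.2) with*

$$r=\Big(\frac{1+\alpha}{\lambda}-L\Big)\,\alpha^2m(\lambda)\,\tau .$$

*Proof.* By Proposition 4.4, condition (C) holds with $\theta(\lambda)=\alpha^2m(\lambda)$. Apply Theorem 4.2. ■

For $h=\mathcal Q$ we have $\alpha=1$ and $m(\lambda)=\lambda^2$. The corollary then gives the classical value $r=\tau\lambda(2-\lambda L)$ for $0<\lambda<2/L$; see [12].
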